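# Deep ReLU Networks Are Smooth at Most Inputs: Tractable Wasserstein Distributionally Robust Optimization with Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual tractable methods for Wasserstein distributionally robust optimization (WDRO) are the gradient penalty and gradient ascent on the inner problem. Both are justified by smoothness of the loss, which ReLU networks lack. We prove that a network of path norm $B$ coincides, outside a set of probability $BK/\lambda$, with a function whose gradient is $\lambda$-Lipschitz. Here $K$ measures how fast the data distribution changes under translation. The constant is sharp, and depth, width and dimension do not appear. It follows that gradient ascent finds the *exact global* worst-case perturbation, at a geometric rate, at all but a small fraction of inputs. The gradient penalty approximates the worst-case risk at radius $\alpha$ within $O(BK\alpha^2)$, and improving the exponent is NP-hard. Its minimizer has excess worst-case risk $\tilde O(n^{-1/2})+O(\alpha^2)$ over networks of unlimited width. A Gaussian local perturbation supplies the required regularity for any data distribution.

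## 1. Introduction

Given a set $\mathcal H$ of losses and a sample from a distribution $\mathbb P$, a learner seeks $h\in\mathcal H$ with small risk $R(\mathbb P,h):=\int h\,d\mathbb P$. Empirical risk minimization (ERM) replaces $\mathbb P$ by the empirical distribution $\mathbb P_n$. When the test distribution may shift, WDRO targets the local worst-case risk

$$R^{\rm worst}_{\alpha,p}(\mathbb P,h):=\sup_{\mathbb Q:\ \mathcal W_p(\mathbb Q,\mathbb P)\le\alpha}R(\mathbb Q,h),$$

where $\mathcal W_p$ is the $p$-Wasserstein metric.

The supremum is hard to compute, and two remedies are common. The first is to perturb each observation by gradient ascent. Sinha et al. (2018) showed that this solves the penalized inner problem when the loss has a Lipschitz gradient and the penalty is large enough. The second is to minimize the surrogate

$$R^{\rm grad}_{\alpha,p}(\mathbb P_n,h):=R(\mathbb P_n,h)+\alpha\|\nabla h\|_{\mathbb P_n,q},\qquad 1/p+1/q=1.\tag{1}$$

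Kwon et al. (2020) proved risk consistency of its minimizer for losses with a Hölder gradient, also under local perturbations of the data.

Neither assumption holds for ReLU networks, and finding their worst-case perturbations is NP-hard (Katz et al., 2017; Sinha et al., 2018). Both methods are nevertheless used on such networks with success (Madry et al., 2018). The experiments of Kwon et al. use leaky ReLU, and a footnote there suggests that almost sure differentiability is enough. That condition gives no bound uniform over a class (Example 1).

In this paper, we show that a norm bound on the weights provides the missing smoothness.

- In Section 3.1, we prove a global quadratic Taylor bound at most inputs, with a sharp constant (Theorem 1).
- In Section 3.2, we show that at most inputs the inner problem has exactly one stationary point, which gradient ascent finds (Theorem 2).
- In Sections 3.3 and 3.4, we show that (1) is accurate to second order, that this order is computationally optimal, and that the minimizer is risk consistent at any width (Theorems 3–5).
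- In Section 4, we treat locally perturbed data (Corollary 1 and Theorem 6).

Table 1 summarizes the comparison. All proofs are in the Appendix.

**Table 1.** Guarantees for tractable WDRO.

| | Loss | Exact inner solution | Gradient penalty | ReLU networks of unlimited width |
|---|---|---|---|---|
| Sinha et al. (2018) | Lipschitz gradient | ✓ | ✗ | ✗ |
| Kwon et al. (2020) | Hölder gradient | ✗ | ✓ | ✗ |
| Gao et al. (2024) | piecewise smooth, little mass near kinks | ✗ | ✓ | ✗ |
| This paper | bounded path norm, regular data | ✓ (most inputs) | ✓ | ✓ |

### 1.1 Related works

First-order expansions of the worst-case risk were also studied by Bartl et al. (2021) and applied to networks by Bai et al. (2023). The closest result for non-smooth losses is Theorem 1 of Gao et al. (2024). Its second-order remainder requires that the data fall within distance $\delta$ of a kink with probability $O(\delta)$, uniformly over the class. It also involves the complexity of these neighborhoods. The requirement fails for norm-bounded networks of unlimited width, whose kinks can be arbitrarily dense.

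Local linearity is known for networks with *random* weights (Bartlett et al., 2021; Daniely and Mehalel, 2026). Our results hold for all weights. Huster et al. (2018) and Nakhleh and Nowak (2026) showed that norm constraints bound the second-order variation of a ReLU network along each fixed line, at any depth. An adversary chooses its direction after seeing the input, so we need to control all directions simultaneously.

Several of our tools are classical. Writing a network as a difference of convex functions follows Hartman (1959) and Zhang et al. (2018). Touching a function by paraboloids is the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995). Convex functions are known to agree with $C^{1,1}$ functions outside small sets (Azagra and Hajłasz, 2021). Lee et al. (2018) and Carlier et al. (2025) bound the average oscillation of their gradients, with constants that depend on the dimension. We avoid this dependence by observing that both convex parts of a network are Lipschitz for a seminorm that is a sum of one-dimensional terms.

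### 1.2 Notation

The sample space is $\mathcal Z=\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is finite and may be a single point. For $z=(x,y)$, let $z+u:=(x+u,y)$. Norms are Euclidean, and gradients and Lipschitz constants refer to $x$. We write $\partial h(z)$ for Clarke's generalized gradient. At a kink, $\nabla h(z)$ denotes an arbitrary element of it. We set $\|\nabla h\|_{\mathbb Q,q}:=(\int\|\nabla h\|^q d\mathbb Q)^{1/q}$.

Throughout, $p\in(1,\infty]$, $Z=(X,Y)\sim\mathbb P$, and $\xi\sim N(0,I_d)$ is independent of $Z$. The letter $C$ denotes absolute constants.

## 2. Preliminaries

Transport preserves labels. Thus $R^{\rm worst}_{\alpha,p}(\mathbb P,h)$ is the supremum of $\mathbb Eh(Z+U)$ over random vectors $U$ such that $\|U\|$ has $L^p$ norm at most $\alpha$. It is determined by the inner problems

$$\max_{u\in\mathbb R^d}\Big\{h(z+u)-\frac\lambda2\|u\|^2\Big\},\tag{2}$$

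$$\max_{\|u\|\le\alpha}h(z+u).\tag{3}$$

For $p=\infty$, the worst-case risk is the mean of (3). For $p=2$, it is the infimum over $\lambda>0$ of $\lambda\alpha^2/2$ plus the mean of (2) (Gao and Kleywegt, 2023).

An *activation* is a function $\phi(s)=\phi(0)+\int_0^s\phi'$, where $\phi'$ takes values in $[0,1]$ and each set $\{\phi'>\tau\}$ is an interval. Examples are the identity, ReLU, leaky ReLU, softplus, tanh and clipping.

**Definition 1 (Network and path norm).** An affine function $\langle w,x\rangle+b$ is a network of depth $0$ and path norm $\|w\|$. If $g_1,\dots,g_m$ are networks of depth at most $J-1$ with path norms $B_1,\dots,B_m$, and the $\phi_i$ are activations, then

$$f=b+\sum_i c_i\,\phi_i(g_i)$$

is a network of depth at most $J$ and path norm $\sum_i|c_i|B_i$. A loss $h$ has path norm at most $B$ (*resp.* depth at most $J$) if every $h(\cdot,y)$ does.

This is the path norm of Neyshabur et al. (2015), with the Euclidean norm in the first layer. Biases are unrestricted, and skip connections and shared weights are allowed. For a layered network, the path norm is at most the product of the Frobenius norms of the weight matrices.

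The logistic and hinge losses of $f$ have the same path norm as $f$. The identity $\log(e^a+e^b)=a+\operatorname{softplus}(b-a)$ shows that the multiclass cross-entropy has path norm at most twice the sum of those of the logits.

**Definition 2 (Regular distribution).** $\mathbb P$ is *$K$-regular* if there are nonnegative $\rho_y\in L^1(\mathbb R^d)$ and constants $K_y$ with $\sum_yK_y\le K$ such that, for all Borel sets $E$ and all $u$,

$$\mathbb P(E\times\{y\})\le\int_E\rho_y,\qquad \|\rho_y(\cdot+u)-\rho_y\|_{L^1}\le K_y\|u\|.$$

If each class-conditional density has Fisher information matrix at most $K^2I_d$, then $\mathbb P$ is $K$-regular by the Cauchy–Schwarz inequality. In particular, $N(0,I_d)$ is $1$-regular in every dimension. The uniform distribution on $[0,1]$ is $2$-regular. If the law of $X$ is $K$-regular, then any labeling gives a $|\mathcal Y|K$-regular distribution.

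## 3. Tractable WDRO for deep networks

### 3.1 Smoothness at most inputs

**Theorem 1 (Smoothness at most inputs).** *Let $\mathbb P$ be $K$-regular and let $h$ have path norm at most $B$. For every $\lambda>0$, there is a set $A\subseteq\mathcal Z$ with*

$$\mathbb P(A)\ge1-\frac{BK}{\lambda}$$

*on which $h$ is differentiable and the following hold.*

*(i) For all $z\in A$, all $u\in\mathbb R^d$ and all $a\in\partial h(z+u)$,*

$$|h(z+u)-h(z)-\langle\nabla h(z),u\rangle|\le\frac\lambda2\|u\|^2,\qquad\|a-\nabla h(z)\|\le2\lambda\|u\|.\tag{4}$$

*(ii) There is a function $F$ on $\mathcal Z$ with $\lambda$-Lipschitz gradient such that $F=h$ and $\nabla F=\nabla h$ on $A$.*

*Moreover, let $\omega_r(z):=\sup\{\|a'-a\|:a\in\partial h(z),\ a'\in\partial h(z+u),\ \|u\|\le r\}$. Then*

$$\mathbb E\,\omega_r(Z)\le7BKr\qquad\text{for all }r>0.\tag{5}$$

**Remark 1.** The probability bound is attained. Let $\mathbb P$ be uniform on $[0,1]$ and let $h$ clip $x$ to $[1/3,2/3]$, so that $B=1$ and $K=2$. For $\lambda\ge3$, the first inequality in (4) fails within distance $1/(2\lambda)$ of either kink, as a step of length $1/\lambda$ across the kink shows. These points have probability $2/\lambda$.

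**Remark 2.** The product of spectral norms cannot replace $B$. ReLU networks with spectral norms at most one approximate every $1$-Lipschitz function on compact sets (Goujon, 2026). Inequality (5) implies $\mathbb E|h(X+r)+h(X-r)-2h(X)|\le14BKr^2$ when $d=1$, and this bound passes to uniform limits. For uniform data and small $r$, it fails for a triangle wave of slope one and period $2r$.

### 3.2 Exact solution of the inner problem

Smoothness at the data point gives only an approximate maximizer. We show that, for most data points, the *maximizer itself* is a point where (4) holds. This yields exact solutions.

**Theorem 2 (Global convergence of gradient ascent).** *Let $\mathbb P$ be $K$-regular and let $h$ have path norm at most $B$.*

*(i) Let $\lambda>0$. For all $z$ outside a set of probability at most $6BK/\lambda$, problem (2) has exactly one Clarke stationary point $u^*$, which is its global maximizer. From every $u_0\in\mathbb R^d$, gradient ascent with step size $1/\lambda$, namely $u_{k+1}=\nabla h(z+u_k)/\lambda$, satisfies*

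$$\|u_k-u^*\|\le2^{-k}\|u_0-u^*\|.$$

*(ii) Let $\alpha,g>0$. For all $z$ with $\|\nabla h(z)\|\ge g$ outside a set of probability at most $12BK\alpha/g$, problem (3) has a unique maximizer $u^*$. The iterates $u_0=0$, $u_{k+1}=\alpha\nabla h(z+u_k)/\|\nabla h(z+u_k)\|$ satisfy $\|u_k-u^*\|\le2^{-k}\alpha$.*

The objective need not be concave, and the iterates may cross any number of kinks. The failure probability in (i) has the correct order. For $h(x)=(x-1/2)_+$, uniform data on $[0,1]$ and $\lambda\ge2$, problem (2) has two local maxima with probability $1/\lambda$.

### 3.3 Approximation to the local worst-case risk

**Theorem 3 (Second-order approximation).** *Let $\mathbb P$ be $K$-regular with a finite first moment, and let $h$ have path norm at most $B$. If $p<\infty$, assume $\operatorname{Lip}(h)\le L$ and $\|\nabla h\|_{\mathbb P,q}\ge C_\nabla>0$, and put $\kappa=(L/C_\nabla)^{q-1}$. If $p=\infty$, put $L=B$ and $\kappa=1$. Then, for every $\alpha>0$,*

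$$\big|R^{\rm grad}_{\alpha,p}(\mathbb P,h)-R^{\rm worst}_{\alpha,p}(\mathbb P,h)\big|\le26\,\kappa^2BK\alpha^2.$$

Kwon et al. (2020) also assume a lower bound on the mean gradient. The surrogate can be evaluated to the accuracy above by sampling, in polynomial time. The next result shows that no efficient method achieves a higher order.

**Theorem 4 (Optimality of the exponent).** *Fix $p\in(1,\infty]$ and $\epsilon>0$, and let $\mathbb P=N(0,I_d)$. Consider ReLU networks $h$ of depth two with rational weights, path norm at most $1$, and $\operatorname{Lip}(h)\le2\|\nabla h\|_{\mathbb P,1}$. Given $h$ and $\alpha$, it is NP-hard to compute $R^{\rm worst}_{\alpha,p}(\mathbb P,h)$ within $\alpha^{2+\epsilon}$, even if $1/\alpha$ is bounded by the size of the network.*

### 3.4 Risk consistency of the gradient-penalized estimator

A trained network could place kinks next to the observations and thereby hide its gradients from (1). The next theorem limits this effect uniformly over the class. Let $\hat h$ minimize (1) over $\mathcal H$, and define

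$$\mathcal E^{\rm worst}_{\alpha,p}(\hat h):=R^{\rm worst}_{\alpha,p}(\mathbb P,\hat h)-\inf_{h\in\mathcal H}R^{\rm worst}_{\alpha,p}(\mathbb P,h).$$

Expectations of suprema are outer expectations where necessary.

**Theorem 5 (Excess worst-case risk bound).** *Let $\mathbb P$ be $K$-regular with $\mathbb E\|X\|^2\le D^2$. Suppose that every $h\in\mathcal H$ satisfies the assumptions of Theorem 3 with common constants, has depth at most $J$, and satisfies $|h(0,y)|\le BD$ for all $y$. For $J\ge1$ and $n\ge2$, put*

$$\varepsilon_n:=BD\sqrt{\frac{|\mathcal Y|J^3\log n}{n}}.$$

*Then, for $0<\alpha\le1/K$,*

$$\mathbb E\sup_{h\in\mathcal H}\big|R^{\rm grad}_{\alpha,p}(\mathbb P_n,h)-R^{\rm worst}_{\alpha,p}(\mathbb P,h)\big|\le Cq\kappa^2\big(\varepsilon_n+BK\alpha^2\big),$$

*and $\mathbb E\,\mathcal E^{\rm worst}_{\alpha,p}(\hat h)$ is at most twice this bound.*

For gradients with Hölder exponent $k$, the bound of Kwon et al. (2020) is

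$$n^{-1/2}\big(\mathfrak C(\mathcal H)\vee\alpha^{1-p}\big)\vee\alpha^{1+k}\log n,$$

where $\mathfrak C(\mathcal H)$ is a sup-norm entropy integral and the first term comes from Lee and Raginsky (2018). Their network example is smooth and sparse. Theorem 5 needs neither property, at the price of regular data, and gives the rate $\tilde O(n^{-1/2})$ whenever $\alpha\lesssim n^{-1/4}$.

### 3.5 Example bounds

**Example 1 (Regularity cannot be dropped).** Let $d=2$ and let $\mathbb P$ have mean zero and lie on the line $x_1=0$. Let $\mathcal H$ consist of $h_0=x_2+\alpha/10$ and $h_1=x_2+(x_1-\alpha/10)_+$. Both are smooth near the support, with gradient $(0,1)$, so (1) always selects $h_1$. The worst-case risk of $h_0$ is $1.1\alpha$, and that of $h_1$ is at least $(\sqrt2-0.1)\alpha$. The excess is above $\alpha/5$ for every $n$.

**Example 2 (ERM is only first-order accurate).** Let $\mathbb P$ be uniform on $[-1,1]$ and $\mathcal H=\{x,\ x/2+\alpha/4\}$. With probability at least $1/2$, ERM selects the first loss, whose excess worst-case risk is $\alpha/4$. Theorem 5 gives $\tilde O(n^{-1/2})+O(\alpha^2)$ for $\hat h$.

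## 4. WDRO with locally perturbed data

### 4.1 Perturbation as a source of regularity

Let $\mathbb P^\beta$ be the law of $Z+\beta\xi$. Its class-conditional laws are mixtures of translates of $N(0,\beta^2I_d)$, so it is $1/\beta$-regular.

**Corollary 1 (Arbitrary data).** *For any $\mathbb P$ with $\mathbb E\|X\|^2\le D^2$, including an empirical distribution or a point mass, Theorems 1, 2, 3 and 5 apply to $\mathbb P^\beta$, with $K=1/\beta$ and with $D^2+d\beta^2$ in place of $D^2$.*

In particular, take any network and any input $z$. Gradient ascent solves (2) globally at $z+\beta\xi$ with probability at least $1-6B/(\beta\lambda)$. This applies at each step of a training run that draws fresh noise.

### 4.2 Risk consistency when data are perturbed

We now keep the unperturbed worst-case risk as the target. Following Kwon et al. (2020), call $\mathbb P_n'=n^{-1}\sum_i\delta_{z_i+e_i}$ *$\beta$-locally perturbed* if $\|e_i\|\le\beta$ for all $i$.

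**Theorem 6 (Excess worst-case risk bound when data are perturbed).** *Under the assumptions of Theorem 5, let*

$$\operatorname{err}(\mathbb P_n'):=\sup_{h\in\mathcal H}\big|R^{\rm grad}_{\alpha,p}(\mathbb P_n',h)-R^{\rm worst}_{\alpha,p}(\mathbb P,h)\big|.$$

*(i) With the supremum taken over all $\beta$-locally perturbed distributions,*

$$\mathbb E\sup_{\mathbb P_n'}\operatorname{err}(\mathbb P_n')\le Cq\kappa^2(\varepsilon_n+BK\alpha^2)+2L\beta.$$

*(ii) If the $e_i$ are independent $N(0,\beta^2I_d)$ vectors, independent of the sample, and $\beta\le1/K$, then*

$$\mathbb E\operatorname{err}(\mathbb P_n')\le Cq\kappa^2\big(\varepsilon_n+BK(\alpha^2+\beta^2)\big).$$

*In both cases, a minimizer of $R^{\rm grad}_{\alpha,p}(\mathbb P_n',\cdot)$ has excess worst-case risk at most $2\operatorname{err}(\mathbb P_n')$.*

**Remark 3.** Arbitrary perturbations preserve the rate up to length of order $\alpha^2$. Gaussian perturbations preserve it up to length of order $\alpha\sqrt d$, far outside the Wasserstein ball.

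## 5. Conclusion

On regular data, a network of bounded path norm is smooth at most inputs. This justifies both gradient ascent and the gradient penalty for deep ReLU networks. The results concern Euclidean transport and are informative when $BK\alpha$ is small compared with the typical gradient norm. The constants in Theorems 1–3 involve no size parameter beyond $B$, whereas the sampling term in Theorem 5 also depends on the depth and on $D$.

## Appendix A. Proofs

In Sections A.1–A.3 we fix a label $y$ and write $f=h(\cdot,y)$, $\rho=\rho_y$ and $K=K_y$. We bound integrals of nonnegative functions against $\rho$. Summing over $y$ then gives the statements for $\mathbb P$.

### A.1 Three lemmas

For a seminorm $N$, call $g$ *$N$-Lipschitz* if $|g(x)-g(x')|\le N(x-x')$. In that case $|\langle\nabla g(x),v\rangle|\le N(v)$ wherever $g$ is differentiable.

**Lemma 1 (Convex decomposition).** *There are a seminorm $N(u)=\sum_j|\langle v_j,u\rangle|$ with $\sum_j\|v_j\|\le B$ and a function $\varphi$ such that $\varphi+f$ and $\varphi-f$ are convex and $N$-Lipschitz.*

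*Proof.* We use induction on the depth. For an affine function, take $\varphi=0$ and $N(u)=|\langle w,u\rangle|$.

Suppose $(\varphi_g,N_g)$ works for $g$. Let $\pi_I$ be the projection onto a closed interval $I$ with endpoints $a\le b$, possibly infinite. Checking the cases $g<a$, $g\in I$ and $g>b$ gives

$$\begin{aligned}\varphi_g+\operatorname{dist}(g,I)+\pi_I(g)&=\max\{\varphi_g+g,\ \varphi_g-g+2a\},\\ \varphi_g+\operatorname{dist}(g,I)-\pi_I(g)&=\max\{\varphi_g-g,\ \varphi_g+g-2b\}.\end{aligned}$$

Both right-hand sides are convex and $N_g$-Lipschitz.

For an activation $\phi$, let $I_\tau$ be the closure of $\{\phi'>\tau\}$, or $\{0\}$ if that set is empty. Then the first identity below holds, and we define $\chi$ by the second:

$$\phi(s)-\phi(0)=\int_0^1[\pi_{I_\tau}(s)-\pi_{I_\tau}(0)]\,d\tau,\qquad\chi(s):=\int_0^1[\operatorname{dist}(s,I_\tau)-\operatorname{dist}(0,I_\tau)]\,d\tau.\tag{6}$$

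By averaging, $\varphi_g+\chi(g)\pm\phi(g)$ are convex and $N_g$-Lipschitz. For $f=b+\sum_ic_i\phi_i(g_i)$, we may therefore take

$$\varphi=\sum_i|c_i|\big(\varphi_{g_i}+\chi_i(g_i)\big),\qquad N=\sum_i|c_i|N_{g_i}.\tag{7}$$

This completes the induction. ∎

Put $\psi_\pm=(\varphi\pm f)/2$. These functions are convex, and both $f=\psi_+-\psi_-$ and $\varphi=\psi_++\psi_-$ are $N$-Lipschitz. By the sum rule, every $a\in\partial f(x)$ equals $a_+-a_-$ for some $a_\pm\in\partial\psi_\pm(x)$. Given $x$ and $a_\pm$, write

$$D_\pm(u):=\psi_\pm(x+u)-\psi_\pm(x)-\langle a_\pm,u\rangle\ge0.$$

Let $\rho_s(x):=\mathbb E\rho(x-s\xi)$. This smooth function satisfies the same translation bound as $\rho$, so $\int|\langle v,\nabla\rho_s\rangle|\le K\|v\|$ for every $v$. Summing over the $v_j$ gives

$$\int N(\nabla\rho_s)\le BK.\tag{8}$$

**Lemma 2 (Transport).** *Let $E,E'$ be Borel sets, and let $w:E\to[0,1]$ and $V:E\to\mathbb R^d$ be measurable. Assume that:*

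- *$|\langle V(x),v\rangle|\le tN(v)$ for all $x\in E$ and $v\in\mathbb R^d$;*
- *$x+V(x)\in E'$ for all $x\in E$;*
- *for each $\tau\in[0,1]$, the image of $w\,dx$ under $x\mapsto x+\tau V(x)$ is at most Lebesgue measure.*

*Then $\int_{E'}\rho\ge\int_Ew\rho-tBK$.*

*Proof.* Using the third assumption at the first and last steps,

$$\begin{aligned}\int_{E'}\rho_s&\ge\int_Ew(x)\rho_s(x+V(x))\,dx\\&\ge\int_Ew\rho_s-t\int_0^1\!\!\int_Ew(x)\,N\big(\nabla\rho_s(x+\tau V(x))\big)\,dx\,d\tau\\&\ge\int_Ew\rho_s-t\int N(\nabla\rho_s).\end{aligned}$$

Apply (8) and let $s\to0$, so that $\rho_s\to\rho$ in $L^1$. ∎

**Lemma 3 (Gaussian Jensen gap).** *Let $\Gamma_r(x):=\mathbb E\varphi(x+r\xi)-\varphi(x)$. For all $x$, $a\in\partial f(x)$ and $a'\in\partial f(x')$ with $\|x'-x\|\le r$:*

*(a) $\mathbb E|f(x+r\xi)-f(x)-r\langle a,\xi\rangle|\le\Gamma_r(x)$;*

*(b) $r\|a'-a\|\le13\,\Gamma_r(x)$;*

*(c) $\int\Gamma_r\,\rho\le BKr^2/2$.*

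*Proof.* We have $\Gamma_r(x)=\mathbb E(D_++D_-)(r\xi)$, and the Taylor remainder of $f$ is $D_+-D_-$. This proves (a).

For (b), decompose $a'=a'_+-a'_-$ in the same way. The vector $b_\pm=a'_\pm-a_\pm$ is a subgradient of $D_\pm$ at $x'-x$. Since $D_\pm\ge0$, it follows that $D_\pm(u)\ge(\langle b_\pm,u\rangle-r\|b_\pm\|)_+$. Hence

$$\Gamma_r(x)\ge r(\|b_+\|+\|b_-\|)\,\mathbb E(\xi_1-1)_+,$$

and $\mathbb E(\xi_1-1)_+=0.083\ldots>1/13$.

For (c), note that $\mathbb E[\xi\rho(x-s\xi)]=-s\nabla\rho_s(x)$. Fubini's theorem, a change of variables and (8) give

$$\int\Gamma_r\,\rho=\int_0^r\mathbb E\int\langle\nabla\varphi(x+s\xi),\xi\rangle\rho(x)\,dx\,ds=-\int_0^rs\int\langle\nabla\varphi,\nabla\rho_s\rangle\,dx\,ds\le\frac{BKr^2}2.\qquad∎$$

### A.2 Proof of Theorem 1

Let $A_\lambda$ be the set of $x$ for which some vector $a$ satisfies

$$\varphi(x+u)\le\varphi(x)+\langle a,u\rangle+\frac\lambda2\|u\|^2\qquad\text{for all }u.$$

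At such a point every subgradient of $\varphi$ equals $a$. Thus $\varphi$, $\psi_\pm$ and $f$ are differentiable there, and $\|a\|\le B$. The last bound shows that $A_\lambda$ is closed.

**[Step 1]** We bound the mass outside $A_\lambda$. Put $t=1/\lambda$ and

$$\bar\varphi(x):=\max_u\Big\{\varphi(x+u)-\frac{\|u\|^2}{2t}\Big\}.$$

This function is convex and $N$-Lipschitz. Let $E$ be the set of full measure on which it is differentiable.

Fix $x\in E$, let $u$ be a maximizer, and put $x^*=x+u$. The function $\varphi(x^*)-\|x^*-\cdot\|^2/(2t)$ touches $\bar\varphi$ from below at $x$, so $u=t\nabla\bar\varphi(x)$. Maximality of $u$ says exactly that $x^*\in A_\lambda$, with $a=u/t$.

Set $V=t\nabla\bar\varphi$. Gradients of convex functions are monotone, so for $\tau\ge0$ and $x,x'\in E$,

$$\|x+\tau V(x)-x'-\tau V(x')\|\ge\|x-x'\|.$$

The inverse of $x\mapsto x+\tau V(x)$ is therefore $1$-Lipschitz and does not increase Lebesgue measure. Lemma 2, with $w=1$ and $E'=A_\lambda$, gives

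$$\int_{\mathbb R^d\setminus A_\lambda}\rho\le BK/\lambda.\tag{9}$$

**[Step 2]** We prove (4). For $x\in A_\lambda$ we have $D_+(u)+D_-(u)\le\lambda\|u\|^2/2$, which gives the first inequality.

For $a\in\partial f(x+u)$, write $a-\nabla f(x)=b_+-b_-$ with $b_\pm\in\partial D_\pm(u)$. For every $v$, convexity and $D_\pm\ge0$ give

$$\langle b_+-b_-,v\rangle\le D_+(u+v)+D_-(u-v)\le\lambda(\|u\|^2+\|v\|^2).$$

Maximizing over $\|v\|=\|u\|$ gives the second inequality. The case $u=0$ holds because $\partial\psi_\pm(x)$ are singletons.

**[Step 3]** For (ii), we use the following extension theorem (Le Gruyer, 2009). Let $T_x$, $x\in A_\lambda$, be affine functions such that

$$T_x(v)-T_{x'}(v)\le\frac\lambda2\big(\|v-x\|^2+\|v-x'\|^2\big)\qquad\text{for all }x,x'\in A_\lambda,\ v\in\mathbb R^d.$$

Then some function on $\mathbb R^d$ with $\lambda$-Lipschitz gradient has first-order Taylor polynomial $T_x$ at every $x\in A_\lambda$. The Taylor polynomials of $f$ satisfy this condition, as one sees by comparing each with $f(v)$ through (4).

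Finally, parts (b) and (c) of Lemma 3 give $\int\omega_r\,\rho\le13BKr/2$, which proves (5). ∎

### A.3 Proof of Theorem 2

Let $t>0$, and let $\Theta(a)$ be either $ta$ or the projection of $ta$ onto the ball of radius $\alpha$. In both cases $\Theta$ is $t$-Lipschitz, and $\Theta(a)$ is a multiple of $a$ with coefficient in $[0,t]$. Put $\mu=1/(4t)$ and

$$E':=\{x^*-\Theta(\nabla f(x^*)):x^*\in A_\mu\}.$$

**[Step 1]** We show that

$$\int_{\mathbb R^d\setminus E'}\rho\le6tBK.\tag{10}$$

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every point $\psi_\pm$ has a second-order expansion with a matrix $H_\pm\succeq0$, which is also the derivative of its gradient. At such a point,

$$r^{-2}(D_++D_-)(r\xi)\to\tfrac12\,\xi^\top(H_++H_-)\xi\qquad\text{as }r\to0.$$

Fatou's lemma and Lemma 3(c) give

$$\int\operatorname{tr}(H_++H_-)\,\rho\le BK.\tag{11}$$

Let $F$ be the extension from Theorem 1(ii) at level $\mu$, and put $V=-\Theta\circ\nabla F$. This map is $1/4$-Lipschitz, so $S_\tau(x)=x+\tau V(x)$ is a bi-Lipschitz bijection of $\mathbb R^d$ for $\tau\in[0,1]$. In particular, $E'=S_1(A_\mu)$ is closed.

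Since $\nabla F=\nabla\psi_+-\nabla\psi_-$ on $A_\mu$, we have $\nabla^2F=H_+-H_-$ at almost every density point of $A_\mu$. The Jacobian matrix $M$ of $V$ therefore satisfies $\|Mv\|\le t\|(H_+-H_-)v\|$ for all $v$, almost everywhere on $A_\mu$. Its nuclear norm is thus at most $t\operatorname{tr}(H_++H_-)$.

The eigenvalues $\zeta_i$ of $M$ have modulus at most $1/4$, and $\sum_i|\zeta_i|$ is at most the nuclear norm. Hence

$$|\det(I+\tau M)|\ge\prod_i(1-|\zeta_i|)\ge w:=\big(1-t\operatorname{tr}(H_++H_-)\big)_+.$$

By the area formula, $S_\tau$ maps $w\,dx$ on $A_\mu$ to a measure bounded by Lebesgue measure. On $A_\mu$ we also have $|\langle V,v\rangle|\le t|\langle\nabla f,v\rangle|\le tN(v)$. Lemma 2, (9) and (11) now yield

$$\int_{E'}\rho\ge\int_{A_\mu}w\rho-tBK\ge\int\rho-4tBK-tBK-tBK,$$

which is (10).

**[Step 2]** Let $x\in E'$. There is $u^*$ with $x+u^*\in A_\mu$ and $u^*=\Theta(a^*)$, where $a^*=\nabla f(x+u^*)$. By (4) at $x+u^*$,

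$$\|\Theta(a)-u^*\|\le t\|a-a^*\|\le\tfrac12\|u-u^*\|\qquad\text{for all }u\text{ and }a\in\partial f(x+u).\tag{12}$$

For (i), take $t=1/\lambda$ and $\Theta(a)=ta$. Then (12) gives the convergence rate. A stationary point $u$ satisfies $\lambda u\in\partial f(x+u)$, so (12) forces $u=u^*$. A global maximizer exists and is stationary, so it equals $u^*$.

**[Step 3]** For (ii), take $t=2\alpha/g$ and let $\Theta$ be the projection. Then $\mu=g/(8\alpha)$, and $\Theta(a)=\alpha a/\|a\|$ whenever $\|a\|\ge g/2$.

Since $\|u^*\|\le\alpha$, (4) gives $\|a^*\|\ge g-2\mu\alpha=3g/4$. Thus $u^*=\alpha a^*/\|a^*\|$. If $\|u_k-u^*\|\le\alpha$, then (4) also gives $\|\nabla f(x+u_k)\|\ge g/2$, so that $u_{k+1}=\Theta(\nabla f(x+u_k))$. Induction with (12) proves the rate.

For $\|u\|\le\alpha=\|u^*\|$ we have $\langle u^*,u-u^*\rangle\le-\|u-u^*\|^2/2$. By (4),

$$f(x+u)-f(x+u^*)\le-\frac12\Big(\frac{\|a^*\|}\alpha-\mu\Big)\|u-u^*\|^2,$$

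which is negative unless $u=u^*$. ∎

### A.4 Proof of Theorem 3

Let $G=\|\nabla h\|_{\mathbb P,q}$ and $r=e\kappa\alpha$. Integrating (5) along segments gives

$$\eta:=\mathbb E\sup_{\|u\|\le r}|h(Z+u)-h(Z)-\langle\nabla h(Z),u\rangle|\le\int_0^r7BKs\,ds\le26\kappa^2BK\alpha^2.$$

**[Step 1]** For the lower bound, let $U$ point along $\nabla h(Z)$, with $U=0$ where the gradient vanishes. Give it length $\alpha(\|\nabla h(Z)\|/G)^{q-1}$ if $p<\infty$, and length $\alpha$ if $p=\infty$. Then $U$ is feasible, $\|U\|\le r$, and $\mathbb E\langle\nabla h(Z),U\rangle=\alpha G$. The risk therefore increases by at least $\alpha G-\eta$.

**[Step 2]** For $p=\infty$, the upper bound $\alpha G+\eta$ is immediate. For $p<\infty$, take a feasible $U$ and let

$$s=\alpha^{-p}\,\mathbb E\big[\|U\|^p\mathbf 1\{\|U\|>r\}\big]\in[0,1].$$

Use Hölder's inequality on $\{\|U\|\le r\}$ and the Lipschitz bound on its complement:

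$$\mathbb E[h(Z+U)-h(Z)]\le\alpha G(1-s)^{1/p}+\eta+\frac{Ls\alpha^p}{r^{p-1}}.$$

We have $(1-s)^{1/p}\le1-s/p$ and $r^{p-1}=e^{p-1}(L/C_\nabla)\alpha^{p-1}\ge pL\alpha^{p-1}/G$. The right-hand side is thus at most $\alpha G+\eta$. ∎

### A.5 Proof of Theorem 4

We reduce from MAX-CUT. Take a graph on the vertices $1,\dots,d-1$ with nonempty edge set $E$ and maximum cut $c$. Put $T=10d^2$, and let $m$ be an integer to be chosen.

Define $s(v)=\operatorname{dist}(mv,2\mathbb Z)$ for $|v|\le2T$, and $s(v)=0$ otherwise. This is a sum of $4Tm+1$ ReLUs with coefficients of size at most $2m$, so its path norm is at most $10Tm^2$. Set

$$F(x)=\sum_{\{i,j\}\in E}|s(x_i)-s(x_j)|+4|E|\,s(x_d),\qquad M=80|E|Tm^2,\qquad h=F/M,\qquad\alpha=d/m.$$

Then $h$ is a ReLU network of depth two and path norm at most $1$. The function $F$ is convex in $(s(x_i))_i\in[0,1]^d$, so $0\le F\le\max F=c+4|E|\le5|E|$.

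By Chebyshev's inequality, the cube $[-T,T]^d$ has probability at least $1-d/T^2\ge1-1/(100|E|)$. Almost everywhere on the cube $\|\nabla F\|\ge4|E|m$, while $\operatorname{Lip}(F)\le6|E|m$. Hence $\operatorname{Lip}(h)\le2\|\nabla h\|_{\mathbb P,1}$.

From any point of the cube, a maximizer of $F$ can be reached by moving each coordinate by at most $1/m$. Such a move has length at most $\alpha$. Therefore, for every $p$,

$$c+4|E|-\tfrac1{20}\le M\,R^{\rm worst}_{\alpha,p}(\mathbb P,h)\le c+4|E|.$$

Finally, $M\alpha^{2+\epsilon}=80|E|Td^{2+\epsilon}m^{-\epsilon}\le1/4$ for some $m$ polynomial in $d$. An approximation within $\alpha^{2+\epsilon}$ then determines $c$ by rounding. ∎

### A.6 Proof of Theorems 5 and 6

Theorem 5 is the case $\beta=0$ of Theorem 6(i). The excess risk bounds follow from the uniform bounds by comparing the minimizer with an arbitrary $h\in\mathcal H$.

Let $\mathcal N_0=\{\langle w,\cdot\rangle:\|w\|\le1\}$. Let $\mathcal N_j$ be the pointwise closed convex hull of the functions $\pi_I\circ g-\pi_I(0)$, where $g\in\mathcal N_{j-1}$ and $I$ is a closed interval. These classes are symmetric and increasing in $j$.

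For a finite interval, $\operatorname{dist}(s,[a,b])=\pi_{[b,\infty)}(s)-\pi_{(-\infty,a]}(s)+a-b$. An infinite endpoint removes its terms. Induction using (6) and (7) therefore shows that a network $f$ of depth at most $J$ and path norm at most $B$ satisfies

$$f-f(0)\in B\,\mathcal N_J,\qquad\varphi-\varphi(0)\in2JB\,\mathcal N_J.\tag{13}$$

Let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_i\sigma_ig(z_i)|$, where the $\sigma_i$ are independent random signs. The next lemma adapts the argument of Golowich et al. (2018) to unrestricted biases.

**Lemma 4 (Rademacher complexity bound).** *Let $\mathcal G(b,b_0)$ consist of the functions with $g(\cdot,y)-g(0,y)\in b\,\mathcal N_J$ and $|g(0,y)|\le b_0$ for all $y$. Then*

$$\mathfrak R_n(\mathcal G(b,b_0))\le C\big(bD\sqrt{J\log n}+b_0\big)\sqrt{|\mathcal Y|/n}.$$

*Proof.* Fix at most $n$ points $x_i$ and let $Q^2=\sum_i\|x_i\|^2$. We claim that

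$$\mathbb E\sup_{g\in\mathcal N_J}\sum_i\sigma_ig(x_i)\le CQ\sqrt{J\log n}.$$

Since $|g(x_i)|\le\|x_i\|$, this is trivial for $J>n$. Suppose $J\le n$.

Define $\mathcal N_j'$ like $\mathcal N_j$, using only intervals with endpoints in $\{kQ/n^2:|k|\le n^2\}$. There are at most $9n^4$ such intervals. On $[-Q,Q]$, each map $\pi_I-\pi_I(0)$ is within $2Q/n^2$ of a map of this restricted kind. Replacing $\mathcal N_J$ by $\mathcal N_J'$ thus costs at most $n\cdot2JQ/n^2\le2Q$.

Let $W_j=\sup_{g\in\mathcal N_j'}\sum_i\sigma_ig(x_i)$. Convex hulls do not change this supremum. Summing over intervals and applying the contraction inequality (Ledoux and Talagrand, 1991, (4.20)) gives

$$\mathbb Ee^{tW_j}\le9n^4\,\mathbb Ee^{tW_{j-1}}\qquad(t>0).$$

Since $W_0=\|\sum_i\sigma_ix_i\|$, the bounded differences inequality gives $\mathbb Ee^{tW_0}\le e^{tQ+t^2Q^2/2}$. Optimizing over $t$ yields $\mathbb EW_J\le Q(1+\sqrt{2J\log(9n^4)})$, which proves the claim.

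Apply the claim to the $n_y$ observations with label $y$. The constants $g(0,y)$ contribute at most $b_0\sqrt{n_y}$. Summing over $y$ with the Cauchy–Schwarz inequality and taking expectations proves the lemma. ∎

*Proof of Theorem 6.*

**[Step 1]** We replace gradients by function values. For $h\in\mathcal H$, let $\varphi_h(\cdot,y)$ be given by (7), and define

$$\Gamma_h(z)=\mathbb E_\xi\varphi_h(z+\alpha\xi)-\varphi_h(z),\qquad S_h(z)=\sqrt{\pi/2}\;\mathbb E_\xi|h(z+\alpha\xi)-h(z)|.$$

Since $\mathbb E|\langle a,\xi\rangle|=\sqrt{2/\pi}\,\|a\|$, parts (a) and (b) of Lemma 3 give

$$\big|S_h(z)-\alpha\|a'\|\big|\le15\,\Gamma_h(z)\qquad\text{for all }z,\ \|u\|\le\alpha,\ a'\in\partial h(z+u).\tag{14}$$

Part (c) gives $\mathbb P\Gamma_h\le BK\alpha^2/2$, where $\mathbb Pg:=\int g\,d\mathbb P$.

**[Step 2]** We prove uniform convergence of these functions. Let $\ell(s)=\min(s,\alpha L)^q/(q(\alpha L)^{q-1})$, which is $1$-Lipschitz on $[0,\infty)$, and put

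$$\Delta=\sup_{h\in\mathcal H}\max\big\{|(\mathbb P_n-\mathbb P)h|,\ |(\mathbb P_n-\mathbb P)\Gamma_h|,\ |(\mathbb P_n-\mathbb P)\ell(S_h)|\big\}.$$

A one-dimensional marginal of $\rho_y$ is integrable and has total variation at most $K_y$, so it is bounded by $K_y/2$. Each coordinate of $X$ therefore has density at most $K/2$, and hence second moment at least $1/(3K^2)$. Since $\alpha\le1/K$,

$$\mathbb E\|\alpha\xi\|\le\sqrt d/K\le\sqrt3\,D.\tag{15}$$

Translating the input changes only the biases, and the construction (7) commutes with translation. By (13), for every fixed $u$,

$$h\in\mathcal G(B,BD),\qquad h(\cdot+u)-h\in\mathcal G(2B,B\|u\|),\qquad\varphi_h(\cdot+u)-\varphi_h\in\mathcal G(4JB,B\|u\|).$$

We symmetrize, remove $\ell$ by contraction, move $\mathbb E_\xi$ outside the supremum, and remove the absolute value in $S_h$ by contraction. Lemma 4 and (15) then give $\mathbb E\Delta\le C\varepsilon_n$.

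**[Step 3]** We prove (i). Let $G=\|\nabla h\|_{\mathbb P,q}$ and $\hat G=\|\nabla h\|_{\mathbb P_n',q}$. Suppose first that $\beta\le\alpha$. For $\|a\|\le L$ we have $\ell(\alpha\|a\|)=\alpha\|a\|^q/(qL^{q-1})$. Applying (14) under both $\mathbb P_n$ and $\mathbb P$,

$$\frac{\alpha|\hat G^q-G^q|}{qL^{q-1}}\le15\,\mathbb P_n\Gamma_h+\Delta+15\,\mathbb P\Gamma_h\le15BK\alpha^2+16\Delta.\tag{16}$$

The inequality $G^{q-1}|\hat G-G|\le|\hat G^q-G^q|$ gives

$$\alpha|\hat G-G|\le q\kappa\,(15BK\alpha^2+16\Delta).$$

If $\beta>\alpha$, we use $\alpha|\hat G-G|\le L\beta$ instead. In both cases $|R(\mathbb P_n',h)-R(\mathbb P,h)|\le L\beta+\Delta$. These bounds hold simultaneously for all $h$ and $\mathbb P_n'$. Adding the error in Theorem 3 and taking expectations proves (i).

**[Step 4]** We prove (ii). Now $\mathbb P_n'$ is an empirical distribution of $\mathbb P^\beta$. This law is $K$-regular, and by (15) its second moment is at most $4D^2$. Steps 1 and 2 and inequality (16) do not use $C_\nabla$, so they apply to $\mathbb P^\beta$ and its sample. It remains to compare $\mathbb P^\beta$ with $\mathbb P$.

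Let $T(z,u)=h(z+u)-h(z)-\langle\nabla h(z),u\rangle$. Lemma 3 gives $\mathbb E|T(Z,r\xi)|\le BKr^2/2$ for every $K$-regular law. Hence

$$|R(\mathbb P^\beta,h)-R(\mathbb P,h)|\le BK\beta^2/2.$$

For an independent copy $\xi'$ of $\xi$,

$$\beta\langle\nabla h(Z+\beta\xi)-\nabla h(Z),\xi'\rangle=T(Z,\beta\xi+\beta\xi')-T(Z,\beta\xi)-T(Z+\beta\xi,\beta\xi').$$

The right-hand side has mean absolute value at most $2BK\beta^2$. Therefore $\mathbb E\|\nabla h(Z+\beta\xi)-\nabla h(Z)\|\le3BK\beta$, and

$$\frac{\alpha\,\big|\|\nabla h\|_{\mathbb P^\beta,q}^q-G^q\big|}{qL^{q-1}}\le3BK\alpha\beta.$$

Add this to (16) for $\mathbb P^\beta$, use $2\alpha\beta\le\alpha^2+\beta^2$, and conclude as in Step 3. ∎
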